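\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Optimal variance reduction in Bregman setups for finite-sum variational inequalities with weak Minty solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

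We determine the oracle complexity of variational inequalities whose operator is an average of $M$ components and which have a weak Minty solution with parameter $\rho$. Normalize the Lipschitz constants and the initial distance to one. In Euclidean space, reaching residual $\varepsilon$ takes $\Theta(M+\sqrt M/\varepsilon^2)$ component evaluations for every fixed $\rho<1$. The upper bound improves on $\cO(M+M^{2/3}/\varepsilon^2)$. The lower bound holds for all randomized algorithms, even when $\rho=0$ and each component is Lipschitz. In a general Bregman setup with $0<\rho<1/8$, the factor $\sqrt M$ becomes $\sqrt M+\kappa$, up to logarithms in the second term, where $\kappa\in[1,M]$ is the squared type $2$ constant of the dual norm on $M$ vectors. A single-loop method attains this bound for every strongly convex distance generating function. For every normed space, we prove the corresponding lower bound on its $\ell_2$-sums. In particular, there are Bregman setups in which no form of variance reduction improves on evaluating the whole sum at every step.

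\section{Introduction}

Let $\X$ be a finite dimensional space with an arbitrary norm $\|\cdot\|$, a pairing $\ip{\cdot}{\cdot}$ and the dual norm $\|\cdot\|_*$. We study the finite-sum variational inequality (FSVI): find $x^*\in K$ with
\begin{equation}\label{vi}
\ip{F(x^*)}{y-x^*}+g(y)-g(x^*)\ge0\quad\forall y\in K,\qquad F=\frac1M\sum_{i=1}^MF_i .
\end{equation}
Here $K\subset\X$ is closed and convex, the operators $F_i$ are defined on $K$, and $g$ is proper, convex and lower semicontinuous on $K$. Write $\psi=g+{\rm I}_K$, where ${\rm I}_K$ is the indicator function of $K$. The solutions are the zeros of the residual
\[
\res(x)=\inf\{\|u\|_*:u\in F(x)+\partial\psi(x)\}.
\]
One evaluation of one component is a \emph{call}, so an evaluation of $F$ costs $M$ calls.

For monotone $F$, variance reduction is well understood. An $\varepsilon$-gap is reached with $\cO(M+\sqrt M/\varepsilon)$ calls in every Bregman setup, whatever the norm \cite{AA}; see also \cite{CJST}. Euclidean lower bounds of the same order are given in \cite{HXZ} for the gap and in \cite{Zhou} for the residual.

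Beyond monotonicity, a standard assumption is the weak Minty variational inequality (WMVI) of Diakonikolas, Daskalakis and Jordan \cite{DDJ}: for some $x^*\in K$ and $\rho\ge0$,
\begin{equation}\label{wmvi}
\ip{u}{x-x^*}\ge-\rho\|u\|_*^2\qquad\forall x\in K,\ \forall u\in F(x)+\partial\psi(x).
\end{equation}
The case $\rho=0$ is the Minty condition. If $F$ is $L$-Lipschitz and the norm is Euclidean, then $\cO(1/\varepsilon^2)$ evaluations of $F$ give residual $\varepsilon$. This was shown for $\rho L<1/8$ in \cite{DDJ}, and a series of works extended the range to $\rho L<1$ \cite{PT,AKW,PMC}. A single operator on an $\ell_p$ space is considered in \cite{DDJ,VB}. For finite sums, Tran-Dinh \cite{TD} and Tran-Dinh and Nguyen-Trung \cite{TN} obtained $\cO(M+M^{2/3}/\varepsilon^2)$ calls. To our knowledge this is the best explicit dependence on $M$, and no matching lower bound is known.

Alizadeh et al.\ \cite{AZ} and Wang and Zhang \cite{WZ} proposed single-loop Bregman methods for FSVI \eqref{vi} under \eqref{wmvi}. In \cite{WZ}, the complexity of both methods is reported as $\cO(1/\varepsilon^2)$, with no dependence on $M$ displayed. The snapshot of the method in \cite{WZ} is always one of the two latest iterates, so $F$ is evaluated at a new point at least every second iteration. The first motivation of this work is to decide whether some method can remove $M$ from the $1/\varepsilon^2$ term and, if not, to find the correct power of $M$.

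The second motivation concerns the norm. The analysis in \cite{WZ} relies on the statement that a batch of size $b$ divides the variance, measured in $\|\cdot\|_*$, by $b$ \cite[Lemma 3.1]{WZ}. This is true for Euclidean norms. For other norms it holds only up to a factor $\kappa$, introduced in Definition \ref{def:kappa}, which can be as large as $M$. The monotone gap bound of \cite{AA} does not contain $\kappa$. We ask whether it can be avoided under \eqref{wmvi} as well.

We answer both questions. Let $\bar L\ge L$ be the Lipschitz constant in mean of the components, let $\Omega$ bound the Bregman distance $D(x^*,x_0)$ from the starting point, and put
\begin{equation}\label{AT}
A=\frac{\bar L}{L},\qquad T=\frac{L^2\Omega}{\varepsilon^2},\qquad \Lambda=\log_2\Big(2+\frac{M}{\kappa A^2}\Big).
\end{equation}
In Euclidean space, for every fixed $\rho L\in[0,1)$, the optimal number of calls is
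\begin{equation}\label{main1}
\Theta\big(M+T\min\{M,\sqrt M A\}\big).
\end{equation}
For every norm and every fixed $\rho L\in(0,1/8)$, it lies between constant multiples of
\begin{equation}\label{main2}
M+T\min\{M,\sqrt MA+\kappa A^2\}\qquad\text{and}\qquad M+T\min\{M,\sqrt MA+\kappa A^2\Lambda^3\}.
\end{equation}
The lower bounds are high dimensional. For a general norm, the dimension is raised by taking $\ell_2$-sums of $\X$, which does not change $\kappa$. Corollary \ref{cor:main} gives the precise statement, and Table \ref{tab} compares it with earlier work.

\begin{table}[h]
\centering\small
\caption{Calls needed for residual $\varepsilon$ under WMVI, with $L=\bar L=\Omega=1$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Ref & Setup & Range of $\rho$ & Complexity\\ \hline
\cite{PMC} & Euclidean & $\rho<1$ & $\cO(M/\varepsilon^2)$\\ \hline
\cite{TD,TN} & Euclidean & small $\rho$ & $\cO(M+M^{2/3}/\varepsilon^2)$\\ \hline
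\cite{WZ} & Bregman, Lipschitz $\nabla f$ & small $\rho$ & $\cO(1/\varepsilon^2)$ iterations of average cost $\Theta(M)$\\ \hline
This paper & Euclidean & $\rho<1$ & $\Theta(M+\sqrt M/\varepsilon^2)$\\ \hline
This paper & Bregman & $0<\rho<1/8$ & $\widetilde\Theta(M+(\sqrt M+\kappa)/\varepsilon^2)$\\ \hline
\end{tabular}
\end{table}

Our method uses two estimators of $F$. The extrapolation step needs an estimate that is accurate in the dual norm, but this estimate may be biased and may reuse old samples. The Bregman step needs an unbiased estimate, but not one that is accurate in norm. An inertial term with dyadic lags bounds the movement of the iterates on all time scales, and this pays for the errors of both estimators.

Several ingredients have earlier sources. The step along an element of $F+\partial\psi$ comes from hybrid proximal extragradient methods \cite{SS,PMC}. A norm step is coupled with a mirror step in \cite{Nes,AO}. Averaging with an earlier point is used in \cite{AA,PXC,WZ}, and recursive, nested and tree-structured estimators appear in \cite{Fang,ZXG,AFKT}. Our lower bounds use chains of hidden random directions, as in \cite{WS,CDHS}. We join them to a Lipschitz map without approximate fixed points, of the kind constructed by Lin and Sternfeld \cite{LS}; see also \cite{HPV}.

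Section 2 collects the tools. Section 3 presents the algorithm and the upper bounds. Section 4 gives two families of hard examples and the lower bounds. Section 5 concludes.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. For $s\in\R$, put $s_+=\max\{s,0\}$ and $[s]=\min\{s_+,1\}$.

Let $f$ be proper, lower semicontinuous, $1$-strongly convex with respect to $\|\cdot\|$, and equal to $+\infty$ outside $K$. Fix a starting point $x_0$ and a subgradient $\nabla f(x_0)\in\partial f(x_0)$, and let
\[
D(x,x_0)=f(x)-f(x_0)-\ip{\nabla f(x_0)}{x-x_0}.
\]
We assume no smoothness of $f$. The conjugate $f^*$ is differentiable, and
\[
z(\theta):=\nabla f^*(\theta)=\mathop{\arg\min}_{z\in K}\{f(z)-\ip{\theta}{z}\}
\]
is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$; see \cite{Zal}. For a point $x^*$ with $f(x^*)<\infty$, define
\[
\Phi(\theta)=f(x^*)+f^*(\theta)-\ip{\theta}{x^*}\ge0 .
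\]
Then $\Phi(\nabla f(x_0))=D(x^*,x_0)$, and for all $\theta,\theta'$,
\begin{equation}\label{smooth}
\tfrac12\|z(\theta')-z(\theta)\|^2\le\Phi(\theta')-\Phi(\theta)-\ip{\theta'-\theta}{z(\theta)-x^*}\le\tfrac12\|\theta'-\theta\|_*^2 .
\end{equation}
The right inequality follows from the Lipschitz continuity of $z(\cdot)$. The left one follows from strong convexity, because the middle term equals $f(z(\theta))-f(z(\theta'))-\ip{\theta'}{z(\theta)-z(\theta')}$.

\begin{lemma}\label{lem:mix}
If $\theta=(1-\alpha)\theta'+\alpha\theta''$ with $\alpha\in[0,1]$, then
\[
\Phi(\theta)\le(1-\alpha)\Phi(\theta')+\alpha\Phi(\theta'')-\frac\alpha2\|z(\theta)-z(\theta'')\|^2 .
\]
\end{lemma}
\begin{proof}
Apply the left inequality of \eqref{smooth} to the pairs $(\theta,\theta')$ and $(\theta,\theta'')$, and add the results with weights $1-\alpha$ and $\alpha$. The linear terms cancel.
\end{proof}

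\begin{definition}[\cite{AA}]\label{def:lip}
The operator $F$ has an oracle that is \emph{variable $\bar L$-Lipschitz in mean} if, for any $x,y\in K$, we can sample an index $\xi$ from a finitely supported distribution $Q_{x,y}$ such that
\[
\E F_\xi=F,\qquad \E\|F_\xi(x)-F_\xi(y)\|_*^2\le\bar L^2\|x-y\|^2 ,
\]
where an evaluation of $F_\xi$ costs one call. The basic case is a uniform index in $\{1,\dots,M\}$.
\end{definition}

For an integer $b<M$, let $\Delta_b(x,y)$ be the average of $F_\xi(x)-F_\xi(y)$ over $b$ fresh independent samples from $Q_{x,y}$. For $b\ge M$, let $\Delta_b(x,y)=F(x)-F(y)$. The cost is at most $2\min\{b,M\}$ calls.

\begin{definition}\label{def:kappa}
Let $\epsilon_1,\dots,\epsilon_M$ be independent uniform signs. The \emph{batching constant} $\kappa$ of $\X$ is the smallest number such that
\begin{equation}\label{type}
\E\Big\|\sum_{i=1}^M\epsilon_iv_i\Big\|_*^2\le\kappa\sum_{i=1}^M\|v_i\|_*^2\qquad\forall v_1,\dots,v_M .
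\end{equation}
\end{definition}

\begin{remark}\label{rem:kappa}
The number $\sqrt\kappa$ is the Rademacher type $2$ constant of the dual space on $M$ vectors; see \cite{LT}. We always have $1\le\kappa\le M$. Euclidean norms have $\kappa=1$, and $\ell_1^d$ has $\kappa=\cO(\log 2d)$. For $\ell_q^d$ with $2\le q\le\infty$ and $d\ge M$, we have $\kappa=\Theta(M^{1-2/q})$. Let $\X^{[k]}$ denote $\R^k\times\X^k$ with the norm $(|x|^2+\sum_l\|y_l\|^2)^{1/2}$. Summing \eqref{type} over the blocks shows that $\X^{[k]}$ and $\X$ have the same $\kappa$.
\end{remark}

The next lemma shows that $\kappa$ affects the accuracy of a batch, but not its effect on $\Phi$.

\begin{lemma}\label{lem:batch}
Let $e=\Delta_b(x,y)-(F(x)-F(y))$. For every $\theta$ and $\eta>0$,
\[
\E\|e\|_*^2\le\frac{4\kappa\bar L^2}{b}\|x-y\|^2,\qquad
\E\,\Phi(\theta-\eta e)\le\Phi(\theta)+\frac{2\eta^2\bar L^2}{b}\|x-y\|^2 .
\]
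\end{lemma}
\begin{proof}
We may assume $b<M$. Let $Y_1,\dots,Y_b$ be the sampled differences and $Y_1',\dots,Y_b'$ independent copies. By Jensen's inequality, symmetry and \eqref{type},
\[
b^2\E\|e\|_*^2\le\E\Big\|\sum_k\epsilon_k(Y_k-Y_k')\Big\|_*^2\le4\E\Big\|\sum_k\epsilon_kY_k\Big\|_*^2\le4\kappa b\bar L^2\|x-y\|^2 .
\]
For the second claim, add the vectors $-\frac\eta b(Y_k-\E Y_k)$ to $\theta$ one at a time and use the right inequality of \eqref{smooth}. Each linear term has mean zero, and $\E\|Y_k-\E Y_k\|_*^2\le4\bar L^2\|x-y\|^2$.
\end{proof}

\section{Algorithm and convergence analysis}

The algorithm has a period $m=2^J$. If $m$ does not divide $s$, let the \emph{level} $j(s)<J$ be the largest $j$ such that $2^j$ divides $s$, and let the \emph{parent} of $s$ be $\pi(s)=s-2^{j(s)}$. For $0\le j<J$, set
\begin{equation}\label{param}
\alpha_j=\frac18\Big(2^{(j-J)/2}+\frac1J\Big),\qquad b_j=\lceil2^{11}\kappa A^2J^22^j\rceil,\qquad\text{and set}\quad b=\lceil2^{11}A^2m\rceil .
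\end{equation}
Note that $\sum_j\alpha_j\le1/2$ and $2^j/\alpha_j^2\le64\min\{m,J^22^j\}$.

An \emph{extrapolation rule} takes $z\in K$ and an estimate $H$ of $F(z)$, and returns $x\in K$ and $v\in\partial\psi(x)$. We use one of two rules.

\smallskip\noindent{\bf Rule I} (any norm, $\rho L<1/8$). Take
\[
x\in\mathop{\arg\min}_y\Big\{\ip Hy+\psi(y)+\frac{3L}2\|y-z\|^2\Big\},
\]
and take $v\in\partial\psi(x)$ from the optimality condition $-H-v\in\partial\big(\frac{3L}2\|\cdot-z\|^2\big)(x)$. Put $c=(1-8\rho L)/17$.

\smallskip\noindent{\bf Rule II} (Euclidean norm, $\rho L<1$). Put
\[
\sigma=\frac{1-\rho L}2,\quad\gamma=\frac{1-\sigma}L,\quad\tau=\frac\sigma{112},\quad n=1+\Big\lceil\frac2\sigma\ln\frac1\tau\Big\rceil,\quad b'=\Big\lceil\frac{16A^2}{\tau^2\sigma^2}\Big\rceil,\quad c=\frac{\sigma^3}{1000}.
\]
Starting from $y_0=z$, compute $G_k=H+\Delta_{b'}(y_k,z)$ and $y_{k+1}=\prox_{\gamma\psi}(z-\gamma G_k)$ for $0\le k<n$. Return $x=y_n$ and $v=(z-x)/\gamma-G_{n-1}$.

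\begin{algo}\label{alg}\mbox{}
\begin{algorithmic}[1]
\State {\bf Parameters:} a period $m=2^J$, a rule with its constant $c$, and $\eta=c/L$.
\State {\bf Initialization:} $\theta_0=\nabla f(x_0)$.
\For{$s=0,1,2,\dots$}
\State $z_s=z(\theta_s)$;
\State if $m\mid s$, set $w=z_s$ and $H_s=F(w)$; otherwise $H_s=H_{\pi(s)}+\Delta_{b_{j(s)}}(z_s,z_{\pi(s)})$;
\State obtain $(x_s,v_s)$ by applying the rule to $(z_s,H_s)$;
\State $\bar\theta_s=\theta_s-\eta\big(F(w)+\Delta_b(x_s,w)+v_s\big)$;
\State if $m\mid s+1$, set $\theta_{s+1}=\bar\theta_s$; otherwise $\theta_{s+1}=(1-\alpha_{j(s+1)})\bar\theta_s+\alpha_{j(s+1)}\theta_{\pi(s+1)}$.\label{line:mix}
\EndFor
\end{algorithmic}
\end{algo}

With Rule I the method has a single loop, with one Bregman step and one norm-proximal step per iteration. It stores $\cO(1+J)$ vectors. Line \ref{line:mix} has the form of the inertial term in \cite{WZ}, with the lag $1$ replaced by the lag $2^{j(s+1)}$.

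We make the following assumptions.

\smallskip\noindent{\bf Assumption} (A1) Inequality \eqref{wmvi} holds, and $D(x^*,x_0)\le\Omega$.

\noindent{\bf Assumption} (A2) $F$ has an oracle that is variable $\bar L$-Lipschitz in mean.

\noindent{\bf Assumption} (A3) $\|F(x)-F(y)\|_*\le L\|x-y\|$ for all $x,y\in K$.

\smallskip\noindent Since (A2) implies (A3) with the constant $\bar L$, we take $L\le\bar L$. We first show that both rules give the same estimate.

\begin{lemma}\label{lem:cut}
Assume (A2) and (A3). Fix $z$ and $H$, let $(x,v)$ be returned by Rule I or Rule II, and put $u=F(x)+v$ and $e=\|H-F(z)\|_*$. Then
\begin{equation}\label{cut}
L\,\E\big[\ip u{z-x}-\rho\|u\|_*^2\big]\ge c\,\E\big[\|u\|_*^2+L^2\|x-z\|^2\big]-\frac{e^2}c .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Rule I.} Let $R=L\|x-z\|$ and $\sigma=1-8\rho L=17c$. The optimality condition gives $\|H+v\|_*=3R$ and $L\ip{H+v}{z-x}=3R^2$. Moreover, $\|F(x)-H\|_*\le R+e$. Hence
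\[
\|u\|_*\le4R+e,\qquad L\ip u{z-x}\ge2R^2-eR .
\]
Since $\rho L+c\le1/8$ and $2-16\rho L-17c=\sigma$, we obtain
\[
L\ip u{z-x}-(\rho L+c)\|u\|_*^2-cR^2\ge\sigma R^2-2eR-\frac{e^2}8\ge-\frac{e^2}\sigma-\frac{e^2}8\ge-\frac{e^2}c .
\]

\emph{Rule II.} Write $|Y|_2=(\E|Y|^2)^{1/2}$ for a random vector $Y$. The map $y\mapsto\prox_{\gamma\psi}(z-\gamma F(y))$ is a contraction of $K$ with factor $1-\sigma$. Let $\bar y$ be its fixed point, and put
\[
a_k=L|y_k-\bar y|_2,\qquad R=L|x-z|_2,\qquad U=|u|_2 .
\]
Lemma \ref{lem:batch} with $\kappa=1$ gives
\begin{equation}\label{Gk}
|G_k-F(y_k)|_2\le e+\frac{\tau\sigma}2(a_k+a_0).
\end{equation}
The proximal map is nonexpansive and $\gamma L\le1$, so $a_{k+1}\le(1-\sigma/2)a_k+e+\tau\sigma a_0/2$. By the choice of $n$,
\[
\max\{a_{n-1},a_n\}\le2\tau a_0+2e/\sigma .
\]
Together with $a_0\le R+a_n$, this yields $a_0\le2R+4e/\sigma$.

Let $d=F(x)-G_{n-1}$, so that $z-x=\gamma(u-d)$. By (A3) and \eqref{Gk},
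\[
|d|_2\le a_n+2a_{n-1}+e+\tau a_0\le7\tau a_0+\frac{7e}\sigma\le\frac\sigma8R+\frac{14e}\sigma .
\]
Since $R\le U+|d|_2$, it follows that $|d|_2\le\sigma U/4+28e/\sigma$ and $R\le2U+28e/\sigma$. As $L(\gamma-\rho)=\sigma$, the left side of \eqref{cut} is at least
\[
\sigma U^2-U|d|_2\ge\frac\sigma2U^2-\frac{784e^2}{\sigma^3}.
\]
Finally, $c(U^2+R^2)\le c(9U^2+1568e^2/\sigma^2)\le\sigma U^2/2+2e^2$, and \eqref{cut} follows.
\end{proof}

From now on let $u_s=F(x_s)+v_s$, so that $\res(x_s)\le\|u_s\|_*$. With $w$ denoting the snapshot in use at iteration $s$, define
\[
U_s=\frac{c^2}{2L^2}\E\|u_s\|_*^2,\qquad
E_s=\frac1{L^2}\E\|H_s-F(z_s)\|_*^2+\frac{4A^2}b\E\|z_s-w\|^2 ,
\]
and let $d_s=\E\|z_s-z_{\pi(s)}\|^2$ when $m\nmid s$.

\begin{lemma}\label{lem:step}
Under (A1)--(A3), we have $\E\Phi(\bar\theta_s)\le\E\Phi(\theta_s)-U_s+E_s$.
\end{lemma}
\begin{proof}
Condition on everything computed before $\Delta_b(x_s,w)$. The second part of Lemma \ref{lem:batch} at the point $\theta_s-\eta u_s$, followed by \eqref{smooth}, gives
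\[
\E\Phi(\bar\theta_s)\le\E\Big[\Phi(\theta_s)-\eta\ip{u_s}{z_s-x^*}+\frac{\eta^2}2\|u_s\|_*^2+\frac{2c^2A^2}b\|x_s-w\|^2\Big].
\]
By \eqref{wmvi}, $\ip{u_s}{z_s-x^*}\ge\ip{u_s}{z_s-x_s}-\rho\|u_s\|_*^2$. Lemma \ref{lem:cut} therefore yields
\[
\eta\,\E\ip{u_s}{z_s-x^*}\ge2U_s+c^2\E\|x_s-z_s\|^2-\frac1{L^2}\E\|H_s-F(z_s)\|_*^2 .
\]
It remains to use $\|x_s-w\|^2\le2\|x_s-z_s\|^2+2\|z_s-w\|^2$, together with $b\ge4A^2$ and $c\le1$.
\end{proof}

Next we charge the errors of a period to the distances between iterates and their parents.

\begin{lemma}\label{lem:tree}
Under (A2), we have $\sum_{s=0}^{m-1}E_s\le\frac14\sum_{t=1}^{m-1}\alpha_{j(t)}d_t$.
\end{lemma}
\begin{proof}
We have $E_0=0$. For $0<s<m$, let $\mathcal A(s)$ be the set of positive terms of the sequence $s,\pi(s),\pi(\pi(s)),\dots$. Its elements have distinct levels. A given $t$ belongs to $\mathcal A(s)$ exactly when $t\le s<t+2^{j(t)}$.

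Let $e_t$ be the sampling error of $\Delta_{b_{j(t)}}(z_t,z_{\pi(t)})$. Then
\[
H_s-F(z_s)=\sum_{t\in\mathcal A(s)}e_t,\qquad z_s-w=\sum_{t\in\mathcal A(s)}(z_t-z_{\pi(t)}).
\]
Since $\sum_j\alpha_j\le1$, the triangle and Cauchy--Schwarz inequalities and Lemma \ref{lem:batch} give
\[
E_s\le\sum_{t\in\mathcal A(s)}\frac1{\alpha_{j(t)}}\Big(\frac{4\kappa A^2}{b_{j(t)}}+\frac{4A^2}b\Big)d_t .
\]
After summation over $s$, the coefficient of $d_t$ at level $j$ is $\frac{2^j}{\alpha_j}\big(\frac{4\kappa A^2}{b_j}+\frac{4A^2}b\big)$. By \eqref{param}, it is at most $\alpha_j/8+\alpha_j/8$.
\end{proof}

We can now state the convergence theorem.

\begin{theorem}\label{thm:upper}
Let (A1)--(A3) hold. Run Algorithm \ref{alg} with any period $m=2^J$, using Rule I with $\rho L<1/8$, or Rule II with a Euclidean norm and $\rho L<1$. Then
\[
\sum_{s=0}^\infty\E\,\res(x_s)^2\le\sum_{s=0}^\infty\E\|u_s\|_*^2\le\frac{8L^2\Omega}{c^2}.
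\]
Almost surely, $\res(x_s)\to0$ and every cluster point of $\{x_s\}$ solves FSVI \eqref{vi}.
\end{theorem}
\begin{proof}
Consider the first period. Put $P_s=\E\Phi(\theta_s)$. Let $\hat\alpha_s=\alpha_{j(s)}$ for $0<s<m$, and let $\hat\alpha_m=d_m=\pi(m)=0$. Lemmas \ref{lem:mix} and \ref{lem:step} give, for $1\le s\le m$,
\begin{equation}\label{rec}
P_s\le(1-\hat\alpha_s)(P_{s-1}-U_{s-1}+E_{s-1})+\hat\alpha_sP_{\pi(s)}-\frac{\hat\alpha_s}2d_s .
\end{equation}

To add these inequalities, consider a random walk that starts at $m$ and stops at $0$. From $s$ it moves to $\pi(s)$ with probability $\hat\alpha_s$, and otherwise to $s-1$. Let $\lambda_s$ be the probability that it visits $s$. Then $\lambda_0=\lambda_m=1$, and for $0\le s<m$,
\[
\lambda_s=(1-\hat\alpha_{s+1})\lambda_{s+1}+\sum_{t:\,\pi(t)=s}\hat\alpha_t\lambda_t .
\]
The walk misses $s$ only by jumping from some $t$ with $\pi(t)<s<t<m$. Each level contains at most one such $t$, so $\lambda_s\ge1-\sum_j\alpha_j\ge1/2$.

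Multiply \eqref{rec} by $\lambda_s$ and sum over $s$. The terms $P_1,\dots,P_{m-1}$ cancel, and we get
\[
P_m\le P_0-\frac14\sum_{s=0}^{m-1}U_s+\sum_{s=0}^{m-1}E_s-\frac14\sum_{s=1}^{m-1}\hat\alpha_sd_s\le P_0-\frac14\sum_{s=0}^{m-1}U_s ,
\]
where the last step is Lemma \ref{lem:tree}. The same argument applies to every period. Since $\Phi\ge0$ and $P_0\le\Omega$, we conclude that $\sum_sU_s\le4\Omega$, which is the stated bound.

In particular $u_s\to0$ almost surely. The last assertion follows because $F$ is continuous and $\partial\psi$ has a closed graph.
\end{proof}

\begin{corollary}\label{cor:upper}
Under the conditions of Theorem \ref{thm:upper}, let $B=\sqrt MA+\kappa A^2\Lambda^3$, and let $m$ be the largest power of two not exceeding $\max\{1,M/B\}$. Let $S=m\lceil8T/(c^2m)\rceil$, and draw $\hat x$ uniformly from $x_0,\dots,x_{S-1}$. Then $\E\res(\hat x)^2\le\varepsilon^2$, and the number of calls is
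\[
\cO\big(M+T\min\{M,\sqrt MA+\kappa A^2\Lambda^3\}\big).
\]
For a Euclidean norm this is $\cO(M+T\min\{M,\sqrt MA\})$. The constants depend only on $\rho L$.
\end{corollary}
\begin{proof}
The accuracy follows from Theorem \ref{thm:upper}. We claim that a period costs $\cO(M)$ calls. If $m=1$, this holds because every batch costs at most $2M$ calls. If $m\ge2$, then $m\le M/B$, so $J\le\Lambda$, $A^2m^2\le M$ and $\kappa A^2J^3m\le M$. A period has $m/2^{j+1}$ iterations of level $j$, and each application of a rule costs $\cO(A^2)$ calls. The cost of the period is therefore at most
\[
M+2bm+\sum_{j<J}\frac{m}{2^j}b_j+\cO(A^2m)=\cO(M+A^2m^2+\kappa A^2J^3m)=\cO(M).
\]
There are at most $1+8T/(c^2m)$ periods, and $M/m\le2\min\{M,B\}$. This proves the first bound. If $\kappa=1$ and $A\le\sqrt M$, then $A^2\Lambda^3=\cO(\sqrt MA)$, because $t\log_2^3(2+t^{-2})$ is bounded for $0<t\le1$. If $A>\sqrt M$, both minima equal $M$.
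\end{proof}

\begin{remark}
For the entropy on the simplex in $\R^d$ we have $\kappa=\cO(\log 2d)$. The bound is then $\cO(M+\sqrt ML\bar L\Omega/\varepsilon^2)$ as soon as $A\Lambda^3\log 2d\le\sqrt M$. The non-monotone results of \cite{WZ} do not cover this setup, because the gradient of the entropy is not Lipschitz.
\end{remark}

\section{Hard examples and lower bounds}

In this section an algorithm is any randomized procedure that knows $K$, $g$, $f$, $x_0$ and all the constants. It makes adaptive calls $(i,x)\mapsto F_i(x)$ with $x\in K$, and then outputs a point of $K$. No linear span condition is imposed. In our examples $g=0$, $x_0=0$, and each $F_i$ is $\bar L$-Lipschitz, so (A2) holds with uniform sampling.

Each example has two parts. The first is a chain in which every link takes order $M$ calls to discover. Until the end of the chain is reached, this part satisfies \eqref{wmvi} with a constant margin. The second part uses up the margin to keep the residual bounded away from zero.

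For $\tau\in\R^N$, define
\[
a_t=[3-\tau_t],\qquad\beta_t=[\tau_t-1],\qquad p_t=a_t\big(1-|(a_1,\dots,a_{t-1})|\big)_+,\qquad\chi=1-\beta_N .
\]

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{itemize}
\item[(i)] The map $\tau\mapsto p$ is $3$-Lipschitz, and $p_t>0$ implies $\tau_t<3$.
\item[(ii)] If $a_j<1$, then $\beta_j=1$. In particular, $\chi>0$ implies $a_N=1$.
\item[(iii)] If $t$ is the first index with $a_t=1$, then $p_j=0$ for $j>t$, and either $p_t\ge1/2$ or $\sum_{j<t}p_j\ge1/4$.
\item[(iv)] If $\tau_j\le1$ for all $j\ge t$, where $t\le N$, then $\chi=1$ and $p_j=0$ for $j>t$. Replacing $\tau_t,\dots,\tau_N$ by $0$ does not change $p$ or $\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $a_{<t}=(a_1,\dots,a_{t-1})$. The sum of $a_t^2$ over the indices with $|a_{<t}|\le1$ is at most $2$. Along a segment, the product rule thus gives $|\dot p|\le(1+\sqrt2)|\dot a|\le3|\dot\tau|$ almost everywhere.

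For (iii), if $|a_{<t}|\le1/2$ then $p_t\ge1/2$. Otherwise let $l<t$ be the first index with $|a_{<l+1}|>1/2$. Then $\sum_{j\le l}p_j\ge\frac12\sum_{j\le l}a_j\ge1/4$. The other statements follow directly from the definitions.
\end{proof}

The second part is built from a version of the Lin--Sternfeld map \cite{LS} that ignores small coordinates.

\begin{lemma}\label{lem:LS}
There are absolute constants $C$ and $\delta_0\in(0,1]$ with the following property. For every $N'$ there is a $C$-Lipschitz map $\Psi:\R^{N'}\to\R^{N'}$ with $|\Psi|\le6$ such that, whenever $0\le l\le N'-2$ and $\omega_j\le\delta_0$ for all $j>l$,
\[
\Psi(\omega)=\Psi(\omega_1,\dots,\omega_l,0,\dots,0),\qquad\Psi_j(\omega)=0\ \text{ for }j>l+2,\qquad|\omega-\Psi(\omega)|\ge\delta_0 .
\]
\end{lemma}
\begin{proof}
We work with finitely supported sequences, with unit vectors $e_1,e_2,\dots$. Let $\gamma(s)$, $s\ge1$, be the piecewise linear path with $\gamma(j)=e_j$. The cone $\Sigma=\{a\gamma(s):a\ge0,\ s\ge1\}$ is the union of the quadrants spanned by $e_j$ and $e_{j+1}$. Define $\Gamma:\Sigma\to\Sigma$ by $\Gamma(a\gamma(s))=a'\gamma(s')$, where
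\[
a'=6-6\,(1-|a-1|)_+\,[s-2],\qquad
s'=\begin{cases}1,&a\le1,\\ \max\{1,\ s-2+4[a-2]\},&a>1.\end{cases}
\]
At $a=1$ the two formulas give the same point: if $s\le3$ both give $s'=1$, and if $s\ge3$ then $a'=0$. On the part $a\le1$ of a quadrant, $\Gamma$ is affine with bounded coefficients. On the part $a\ge1$, the coordinates $a$ and $s$ have bounded gradients. Hence $\Gamma$ is $C_1$-Lipschitz on each quadrant, for an absolute constant $C_1\ge1$.

We claim that $\|\Gamma(\omega)-\omega\|_1\ge1/2$ on $\Sigma$. This is clear if $|a'-a|\ge1/2$, so assume $|a'-a|<1/2$. If $a\ge2$, then $a'=6$, so $a>5$ and $s'=s+2$. If $a<2$, then $a'<5/2$, which forces $s>2$ and $a>1/2$, and we have $s'\in\{1,s-2\}$. In both cases $\gamma(s)$ and $\gamma(s')$ have disjoint supports, so the distance is $a+a'\ge1/2$. At most four coordinates are involved, and thus $|\Gamma(\omega)-\omega|\ge1/4$.

Let $\delta_0=1/(32C_1)$ and define
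\[
R(\omega)_j=\Big((\omega_j-\delta_0)_+-\max_{|i-j|\ge2}(\omega_i-\delta_0)_+\Big)_+ .
\]
Two coordinates of $R(\omega)$ whose indices differ by at least $2$ cannot both be positive. So $R$ maps into $\Sigma$ and is $4$-Lipschitz. Any segment splits into finitely many pieces on which $R$ is affine, and each piece is mapped into one quadrant. Therefore $\widetilde\Psi=\Gamma\circ R$ is $4C_1$-Lipschitz.

For any $\omega$, put $\omega'=\widetilde\Psi(\omega)\in\Sigma$. The point $R(\omega')$ lies in the same quadrant as $\omega'$, within distance $\sqrt2\delta_0$ of it. Hence
\[
4C_1|\omega'-\omega|\ge|\widetilde\Psi(\omega')-\omega'|\ge\frac14-\sqrt2C_1\delta_0\ge\frac18 ,
\]
that is, $|\widetilde\Psi(\omega)-\omega|\ge\delta_0$. If $\omega_j\le\delta_0$ for all $j>l$, then $R(\omega)$ does not depend on these coordinates and vanishes on them. Since $s'\le s+2$, the vector $\widetilde\Psi(\omega)$ is supported in $\{1,\dots,l+2\}$. Let $\Psi$ consist of the first $N'$ coordinates of $\widetilde\Psi$.
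\end{proof}

The two examples share the following data. Fix $N\ge1$, $r\ge1$, $\delta\in(0,1/128]$ and a large multiple $n$ of $M$, and put
\[
\mu=\frac{\sqrt\delta}3,\qquad k=\Big\lceil\frac{\delta^2M}{16}\Big\rceil,\qquad N'=2kN .
\]
The Euclidean variables are $x_1,\dots,x_N,\zeta_1,\dots,\zeta_{N'}\in\R^n$; subscripts now denote blocks. Draw $h_1,\dots,h_N,h_1',\dots,h_{N'}'$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $\Pi$ be the projection onto the ball of radius $7$ in $\R^n$, and set
\[
\tau_t=\ip{h_t}{\Pi(x_t/r)},\qquad\omega_j=\ip{h_j'}{\Pi(\zeta_j/\mu)},\qquad O_t=x_t/r-\Pi(x_t/r).
\]
The quantities $p$, $\beta$ and $\chi$ are evaluated at this $\tau$. In both examples, the $\zeta_j$-block of every $F_i$ is
\begin{equation}\label{zeta}
\zeta_j-\mu\,\chi\,\Psi_j(\omega)\,h_j' .
\end{equation}
The point $x^*$ has blocks $x_t=4rh_t$, and its other blocks are zero.

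\begin{example}\label{ex1}
There are no further variables, $K$ is the whole Euclidean space, and $f=\frac12|\cdot|^2$. Divide the $n$ coordinates into $M$ equal groups. Let $h_t^i$ agree with $h_t$ on the $i$-th group and vanish elsewhere, so that $h_t=\sum_ih_t^i$ and $|h_t^i|=M^{-1/2}$. The $x_t$-block of $F_i$ is
\[
\frac1r\big(O_t-Mp_th_t^i\big).
\]
\end{example}

\begin{example}\label{ex2}
Let $\X$ be any finite dimensional normed space. By compactness, there are $v_1,\dots,v_M$ with $\sum_i\|v_i\|_*^2=M$ for which \eqref{type} is an equality. We add variables $y_1,\dots,y_N\in\X^n$, and give all products the $\ell_2$-sum norm. The set $K$ is defined by $\|y_t\|\le1$ for all $t$. To the function $f$ of Example \ref{ex1} we add, on each copy of $\X$, any $1$-strongly convex function minimized at $0$.

With independent uniform signs $\epsilon_{t,i,l}$, and with the indices of $v$ taken modulo $M$, define the dual vectors
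\[
w_t^i=\frac1{\sqrt n}\big(\epsilon_{t,i,l}\,v_{i+l}\big)_{l=1}^n,\qquad s_t=\frac1{\sqrt{\kappa M}}\sum_{i=1}^Mw_t^i ,
\]
and let $o_t=(\ip{s_t}{y_t}-\delta)_+$. The $x_t$-block and the $y_t$-block of $F_i$ are
\[
\frac1r\big(O_t-p_t(\beta_t+o_t)h_t\big)\qquad\text{and}\qquad-\sqrt{M/\kappa}\;p_t\,w_t^i .
\]
The $y_t$-block of $F$ is then $-p_ts_t$.

We have $\|w_t^i\|_*=1$. For $I\subset\{1,\dots,M\}$, the number $\|\sum_{i\in I}w_t^i\|_*^2$ is an average of $n$ independent random variables with values in $[0,M^2]$. Its mean is at most $\kappa|I|$, with equality if $|I|=M$. Hence, with probability tending to one as $n\to\infty$,
\begin{equation}\label{good}
\|s_t\|_*\ge\frac12\quad\text{and}\quad\Big\|\sum_{i\in I}w_t^i\Big\|_*\le2\sqrt{\kappa|I|}\qquad\text{for all $t$ and $I$}.
\end{equation}
\end{example}

We call a realization of Example \ref{ex2} \emph{admissible} if \eqref{good} holds. In that case $\|s_t\|_*\le2$. Every realization of Example \ref{ex1} is called admissible.

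\begin{lemma}\label{lem:adm}
There is an absolute constant $C_0\ge1$ such that, for every admissible realization, $F$ is $C_0$-Lipschitz, $F(x^*)=0$ and $D(x^*,0)=8r^2N$. Moreover:
\begin{itemize}
\item[(i)] In Example \ref{ex1}, each $F_i$ has Lipschitz constant at most $C_0\max\{1,\sqrt M/r^2\}$, and \eqref{wmvi} holds with $\rho=0$.
\item[(ii)] In Example \ref{ex2}, each $F_i$ has Lipschitz constant at most $C_0\max\{1,\sqrt{M/\kappa}/r\}$, and \eqref{wmvi} holds with $\rho=32\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
The maps $\tau$, $O$, $\beta$, $\chi$ are $(1/r)$-Lipschitz, $p$ is $(3/r)$-Lipschitz, $\omega$ is $(1/\mu)$-Lipschitz, and $o$ is $2$-Lipschitz. Also $p_t,\beta_t,\chi\in[0,1]$, $o_t\in[0,2]$ and $|\Psi|\le6$. The Lipschitz bounds follow from the product rule, with $|Mh_t^i|=\sqrt M$, $\|w_t^i\|_*=1$ and $\|s_t\|_*\le2$. At $x^*$ we have $\tau_t=4$ for all $t$, so $p$, $\chi$ and $O$ vanish and $F(x^*)=0$.

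To prove \eqref{wmvi}, fix a point of $K$ and an element $u$ of $F+\partial\psi$ at that point. We bound the left side of \eqref{wmvi} block by block. By \eqref{zeta}, the $\zeta$-blocks contribute at least
\begin{equation}\label{loss}
|\zeta|^2-6\mu\chi|\zeta|\ge-9\mu^2\chi^2\ge-\delta\chi .
\end{equation}
The $x_t$-block of $u$ is $(O_t-c_th_t)/r$, where $c_t=p_t$ in Example \ref{ex1} and $c_t=p_t(\beta_t+o_t)$ in Example \ref{ex2}. In both cases $0\le c_t\le3$. This block contributes
\begin{equation}\label{gain}
\ip{O_t-c_th_t}{x_t/r-4h_t}=\ip{O_t}{x_t/r-(4+c_t)h_t}+c_t(4-\tau_t)\ge c_t .
\end{equation}
Here the inner product is nonnegative because $(4+c_t)h_t$ lies in the ball of radius $7$, and the last term is bounded by Lemma \ref{lem:chain}(i).

In Example \ref{ex1}, Lemma \ref{lem:chain}(ii) and (iii) give $\sum_tp_t\ge\chi/4\ge\delta\chi$. This proves (i).

In Example \ref{ex2}, the $y_t$-block of $u$ is $\nu_t-p_ts_t$, where $\nu_t$ is normal to the unit ball at $y_t$. Thus $\ip{\nu_t}{y_t}=\|\nu_t\|_*$. By \eqref{gain} and the definition of $o_t$, the blocks $x_t$ and $y_t$ together contribute at least
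\[
p_t(\beta_t-\delta)+\|\nu_t\|_* .
\]
If $a_j<1$ for all $j$, these terms are nonnegative and $\chi=0$, so we are done. Otherwise let $t$ be the first index with $a_t=1$. Since $\rho=32\delta\le1/4$ and $1/2\le\|s_t\|_*\le2$,
\[
\|\nu_t\|_*+\rho\|u\|_*^2\ge\|\nu_t\|_*+\rho\big(p_t\|s_t\|_*-\|\nu_t\|_*\big)^2\ge\rho p_t^2\|s_t\|_*^2\ge8\delta p_t^2 .
\]
The sum of $\rho\|u\|_*^2$ and all contributions of the $x$- and $y$-blocks is therefore at least
\[
\frac12\sum_{j<t}p_j+8\delta p_t^2-\delta\ge\min\Big\{\frac18,2\delta\Big\}-\delta=\delta ,
\]
by Lemma \ref{lem:chain}(ii) and (iii). Together with \eqref{loss}, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:info}
Let $n$ be large enough in terms of $M$, $N$ and $\delta$. In either example, for every algorithm that makes fewer than $kN$ calls, there is an admissible realization on which the output has residual at least $\mu\delta_0$ with probability at least $3/4$.
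\end{lemma}
\begin{proof}
We may assume that there are exactly $kN-1$ calls, and we treat the output as query number $kN$. Query $q$ belongs to \emph{stage} $t=\lceil q/k\rceil$. Define an ideal run of the algorithm in which query $q$ is answered by the formula for $F_i$, after setting
\[
\tau_j=0\ \ (j\ge t),\qquad o_j=0\ \ (j\ge t),\qquad\omega_j=0\ \ (j>2q-2).
\]
By Lemmas \ref{lem:chain}(iv) and \ref{lem:LS}, this answer involves only the following random data: the vectors $h_j$ and $w_j^1,\dots,w_j^M$ for $j<t$; the vectors $h_1',\dots,h_{2q}'$; and one piece of the current link, namely $h_t^i$ in Example \ref{ex1} or $w_t^i$ in Example \ref{ex2}. We reveal these data when the query is answered. Conditionally on the algorithm's seed and on all data revealed before query $q$, the query is fixed and the unrevealed signs are independent and uniform.

We show that, with probability tending to one as $n\to\infty$, every query of the ideal run satisfies
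\begin{equation}\label{ideal}
\tau_j\le1\ \ (j\ge t),\qquad\ip{s_t}{y_t}\le\delta,\qquad\omega_j\le\delta_0\ \ (j>2q-2).
\end{equation}
The middle condition concerns only Example \ref{ex2}. Each quantity in \eqref{ideal} is linear in the signs, and we split it into a revealed and an unrevealed part.

Let $I$ be the set of components called earlier in the current stage. Then $|I|\le k-1\le\delta^2M/16$. In Example \ref{ex1}, only $\tau_t$ has a revealed part, and this part is at most $7\sqrt{|I|/M}\le1/2$. In Example \ref{ex2}, only $\ip{s_t}{y_t}$ has a revealed part, and under \eqref{good} this part is at most $2\sqrt{|I|/M}\le\delta/2$.

Every unrevealed part has conditional mean zero. For $\tau_j$ and $\omega_j$ its conditional variance is at most $49/n$. For $\ip{s_t}{y_t}$ it is at most
\[
\frac1{\kappa Mn}\sum_{l=1}^n\sum_{i=1}^M\|v_{i+l}\|_*^2\|y_{t,l}\|^2\le\frac1n .
\]
There are at most $kN(N+1+N')$ such parts. By Chebyshev's inequality, all of them are at most $\min\{\delta/2,\delta_0\}$ with probability tending to one, uniformly over algorithms. So for large $n$, with probability at least $3/4$, the realization is admissible and \eqref{ideal} holds at every query.

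When \eqref{ideal} holds, Lemmas \ref{lem:chain}(iv) and \ref{lem:LS} show that the ideal answer is the true answer. By induction, the true run coincides with the ideal run on this event. At the output we have $\chi=1$. The $\zeta$-blocks are unconstrained, so the residual is at least the norm of \eqref{zeta}. If $|\zeta_j|>7\mu$ for some $j$, this norm is at least $\mu$. Otherwise $\ip{h_j'}{\zeta_j}=\mu\omega_j$ for all $j$, and the norm is at least $\mu|\omega-\Psi(\omega)|\ge\mu\delta_0$. Averaging over realizations completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M\ge1$, $\bar L\ge L>0$ and $\Omega,\varepsilon>0$, with $T\ge4$ in \eqref{AT}. Consider algorithms that guarantee $\E\res(\hat x)\le\varepsilon$ on all instances satisfying (A1) and (A3) in which each $F_i$ is $\bar L$-Lipschitz.
\begin{itemize}
\item[(i)] For unconstrained problems with $\rho=0$ in a Euclidean space of sufficiently large dimension, every such algorithm needs at least $c_0(M+T\min\{M,\sqrt MA\})$ calls, where $c_0>0$ is absolute.
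\item[(ii)] Let $\X$ be any finite dimensional normed space and let $\rho L\in(0,1/4]$. There is a Bregman setup on some $\X^{[l]}$ in which every such algorithm needs at least $c_0(M+T\min\{M,\kappa A^2\})$ calls, where $c_0>0$ depends only on $\rho L$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that more than $M/2$ calls are needed, by a standard argument; see for instance \cite{Zhou}. On one Euclidean coordinate, let $F_i(x)=Lx-\epsilon ML\sqrt{2\Omega}\,{\bf 1}_{\{i=i_0\}}$, with a uniform index $i_0$ and a uniform sign $\epsilon$. With at most $M/2$ calls, the index $i_0$ is missed with probability at least $1/2$. On that event the output is independent of $\epsilon$. The expected residual is then at least $L\sqrt{2\Omega}/2>\varepsilon$.

Next, the substitutions $F_i\mapsto aF_i(\cdot/b)$, $K\mapsto bK$, $f\mapsto b^2f(\cdot/b)$ and $\varepsilon\mapsto a\varepsilon$, with $a,b>0$, preserve $A$, $T$ and $\rho L$. We may therefore assume that $L=C_0$ and $\varepsilon=\mu\delta_0/2$. For (i), use Example \ref{ex1} with
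\[
\delta=\frac1{128},\qquad r^2=\max\Big\{1,\frac{\sqrt M}A\Big\}.
\]
For (ii), use Example \ref{ex2} with
\[
\delta=\frac{\rho L}{32C_0},\qquad r^2=\max\Big\{1,\frac M{\kappa A^2}\Big\},
\]
adding unused blocks if necessary to obtain a space $\X^{[l]}$. In both cases take $N=\lfloor\Omega/(8r^2)\rfloor$.

If $N\ge1$, Lemma \ref{lem:adm} shows that every admissible realization belongs to the class. By Lemma \ref{lem:info}, fewer than $kN$ calls leave an expected residual of at least $3\mu\delta_0/4>\varepsilon$ on one of them. For every $N\ge0$, the number of calls is thus at least
\[
\max\Big\{kN,\frac M2\Big\}\ge\frac{\delta^2}{32}M(N+1)\ge\frac{\delta^2}{256}\,\frac{M\Omega}{r^2}=\frac{\delta^2\mu^2\delta_0^2}{1024\,C_0^2}\,\frac{M}{r^2}\,T .
\]
Finally, $M/r^2$ equals $\min\{M,\sqrt MA\}$ in case (i) and $\min\{M,\kappa A^2\}$ in case (ii).
\end{proof}

Let $\mathcal C(\X)$ be the least number of calls that suffices, in every Bregman setup on every space $\X^{[l]}$, to guarantee $\E\res(\hat x)\le\varepsilon$ under (A1)--(A3) with uniform sampling in (A2). Corollary \ref{cor:upper}, Remark \ref{rem:kappa} and Theorem \ref{thm:lower} give the results announced in \eqref{main1} and \eqref{main2}.

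\begin{corollary}\label{cor:main}
Let $T\ge4$. With constants that depend only on $\rho L$, the following statements hold.
\begin{itemize}
\item[(i)] If $\X$ is Euclidean and $0\le\rho L<1$, then
\[
\mathcal C(\X)=\Theta\Big(M+\frac{\min\{ML^2,\ \sqrt ML\bar L\}\,\Omega}{\varepsilon^2}\Big).
\]
\item[(ii)] If $\X$ is arbitrary and $0<\rho L<1/8$, then
\[
M+T\min\{M,\sqrt MA+\kappa A^2\}\ \lesssim\ \mathcal C(\X)\ \lesssim\ M+T\min\{M,\sqrt MA+\kappa A^2\Lambda^3\}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
Take $\bar L=L$ and $\X=\ell_q^M$ with a fixed $q\ge2$ in part (ii). For $q<4$, the complexity is $\Theta(M+\sqrt M\,T)$, as in Euclidean space. For $q\ge4$, it is $M+M^{1-2/q}T$ up to logarithmic factors. For $q=\infty$, it is $\Theta(MT)$. In the last case, Algorithm \ref{alg} with $m=1$ and exact evaluations of $F$ is optimal among all randomized algorithms. In the very same setups, variance reduction still saves a factor $\sqrt M$ in the gap bound for monotone problems \cite{AA}.
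\end{remark}

\section{Conclusions}

We have studied the number of component evaluations needed to solve FSVI \eqref{vi} under the weak Minty condition. The findings are as follows.
\begin{itemize}
\item[(i)] In Euclidean space, for $\bar L\le\sqrt ML$ and every fixed $\rho L<1$, the complexity is $\Theta(M+\sqrt ML\bar L\Omega/\varepsilon^2)$. The power $M^{2/3}$ can be lowered to $\sqrt M$ and no further. In particular, any bound of the form $\cO(1/\varepsilon^2)$ contains a hidden factor of at least $\sqrt M$.
\item[(ii)] In a general Bregman setup, no smoothness of the distance generating function is needed. The norm enters through the batching constant $\kappa$, which is added to $\sqrt M$ and cannot be removed.
\item[(iii)] Three questions remain open. The bounds in \eqref{main2} differ by the factor $\Lambda^3$ in the term containing $\kappa$. Our lower bound for that term uses $\rho>0$. Our hard operators are not constructed from saddle functions, so the lower bounds do not cover min-max problems as a separate class.
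\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKW} A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, ICML (2024).
\bibitem{AA} A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, COLT (2022).
\bibitem{AZ} Z. Alizadeh, E. Yazdandoost Hamedani, A. Jalilzadeh, Variance-reduction for variational inequality problems with Bregman distance function, arXiv:2405.10735 (2024).
\bibitem{AO} Z. Allen-Zhu, L. Orecchia, Linear coupling: an ultimate unification of gradient and mirror descent, ITCS (2017).
\bibitem{AFKT} H. Asi, V. Feldman, T. Koren, K. Talwar, Private stochastic convex optimization: optimal rates in $\ell_1$ geometry, ICML (2021).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
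\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, K. Tian, Variance reduction for matrix games, NeurIPS (2019).
\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, AISTATS (2021).
\bibitem{Fang} C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator, NeurIPS (2018).
\bibitem{HXZ} Y. Han, G. Xie, Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, J. Mach. Learn. Res. 25 (2024).
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer (1991).
\bibitem{LS} P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985).
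\bibitem{Nes} Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005).
\bibitem{PT} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, ICLR (2022).
\bibitem{PMC} T. Pethick, I. Mavrothalassitis, V. Cevher, Efficient interpolation between extragradient and proximal methods for weak MVIs, ICLR (2025).
\bibitem{PXC} T. Pethick, W. Xie, V. Cevher, Stable nonconvex-nonconcave training via linear interpolation, NeurIPS (2023).
\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999).
\bibitem{TD} Q. Tran-Dinh, Variance-reduced forward-reflected-backward splitting methods for nonmonotone generalized equations, ICML (2025).
\bibitem{TN} Q. Tran-Dinh, N. Nguyen-Trung, Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions, arXiv:2603.15576 (2026).
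\bibitem{VB} A. Vyas, B. Bullins, Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities, arXiv:2603.13491 (2026).
\bibitem{WZ} Z.-B. Wang, Z.-C. Zhang, Single-loop variance reduction methods in Bregman setups for finite-sum structured variational inequalities, arXiv:2511.16007 (2025).
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS (2016).
\bibitem{Zal} C. Z\u alinescu, Convex Analysis in General Vector Spaces, World Scientific (2002).
\bibitem{ZXG} D. Zhou, P. Xu, Q. Gu, Stochastic nested variance reduction for nonconvex optimization, J. Mach. Learn. Res. 21 (2020).
\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038 (2026).
\end{thebibliography}

\end{document}
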